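# A Mean Supporting Condition and Typical Linear Convergence on Convex Compact Sets

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a convex function with $L$-Lipschitz gradient over a convex compact set in $\mathbb R^n$ which is known only through its supporting elements. We introduce a mean supporting condition and a conditional gradient type method that converges linearly under it. The method uses auxiliary integrals, which are assumed to be computed exactly. After a Gaussian linear perturbation of the function, with deviation $\sigma$ in each coordinate, the condition holds almost surely. A small accuracy $\varepsilon$ in the perturbed problem then costs on average $O((1+Lw/\sigma)\ln(1/\varepsilon))$ supporting elements and gradients, where $w$ is the Gaussian width of the set. The dimension does not enter otherwise. Among methods that stay in the convex hull of the found elements, this estimate is optimal up to logarithmic factors. For the nearest point problem, the classical fully corrective method obeys a similar estimate with a factor exponential in $w/\sigma$.

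*Keywords:* Supporting function, supporting condition, conditional gradient method, Gaussian width, smoothed analysis.

*2020 Mathematics Subject Classification:* Primary: 90C25, 52A20; secondary: 49J52, 68Q25.

## 1. Introduction and main notations

Let $(p,x)$ be the inner product in $\mathbb R^n$ and $\mathcal B_r(x)$ the closed Euclidean ball. Throughout, $\mathcal M\subset\mathbb R^n$ is a convex compact set with more than one point and with diameter at most $D$. Its *supporting function* is $s(p,\mathcal M)=\sup_{x\in\mathcal M}(p,x)$. Any point where the supremum is attained is a *supporting element* and is denoted by $\mathcal M(p)$. We write $P_{\mathcal M}z$ for the nearest point of $\mathcal M$ to $z$ and $\varrho_{\mathcal M}(z)$ for the distance.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. The *Gaussian width* of a bounded set $\mathcal A$ is $w(\mathcal A)=\mathbb E\,s(\xi,\mathcal A)$, and we put $w=w(\mathcal M)$. The letter $C$ denotes absolute constants.

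We study the problem
$$f_*=\min_{x\in\mathcal M}f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex, its gradient $f'$ is Lipschitz with constant $L>0$, and $\mathcal M$ is accessible only through its supporting elements. We denote a solution by $x_*$ and call $x\in\mathcal M$ an *$\varepsilon$-solution* if $f(x)-f_*\le\varepsilon$. The nearest point problem is the case $f(x)=\frac12\|x-z\|^2$.

The conditional gradient method finds an $\varepsilon$-solution with $O(LD^2/\varepsilon)$ supporting elements. Methods that stay in the convex hull of the found elements need at least a multiple of $\min\{n,LD^2/\varepsilon\}$ of them, already on the simplex [11, 14]. The method of centers of gravity [15], applied to the dual of the nearest point problem, needs $O(n\ln(1/\varepsilon))$. So in the worst case one pays either with $1/\varepsilon$ or with the dimension.

Better estimates are known for sets with additional structure. On polytopes there are linear rates which depend on the facial geometry or on strict complementarity [8, 13]. Improved polynomial rates under curvature assumptions are studied in [20, 25]. The starting point of this paper is the following local condition.

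**Definition 1.1.** ([1, 3]) Let $\|p\|=1$ and $R>0$. The *supporting condition* $sc(p,R)$ holds for $\mathcal M$ if $\mathcal M\subset\mathcal B_R(\mathcal M(p)-Rp)$, that is, $\|x-\mathcal M(p)\|^2\le2R\,(p,\mathcal M(p)-x)$ for all $x\in\mathcal M$.

If this condition holds in the direction of $-f'(x_*)\ne0$, the conditional gradient method converges linearly [7]. Balashov and Biglov [3] used it to obtain Lipschitz estimates and linearly convergent algorithms for nearest and farthest points. They also showed that it is typical.

**Proposition 1.2.** ([2]) *For almost every unit vector $p$ there is $R>0$ such that $sc(p,R)$ holds for $\mathcal M$.*

One would like to conclude that linear convergence is typical for problem (1) on every convex compact set. Proposition 1.2 does not give this, because typical data need not produce a typical direction $-f'(x_*)$. For a cube, an open set of points $z$ is projected inside a facet, and the supporting condition fails for the normal of that facet. We therefore impose a condition on the pair $(\mathcal M,f)$, and we average over directions instead of taking the worst one. For $t\ge0$ put
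$$\beta(t)=\mathbb E\max_{x\in\mathcal M}\big[t(\xi,x)-f(x)+f_*\big].$$
The function $\beta$ is convex and $0\le\beta(t)\le tw$. In particular, $\beta(t)$ and $\beta(t)/t$ are nondecreasing.

**Definition 1.3.** The *mean supporting condition* $msc(R)$ holds for problem (1) if $\beta(t)\le Rt^2/2$ for all $t>0$.

For any random point $X\in\mathcal M$, which may depend on $\xi$, we have
$$t\,\mathbb E(\xi,X)\le\mathbb Ef(X)-f_*+\beta(t).\tag{2}$$
Fix $y\in\mathcal M$. Taking $X=y$ if $(\xi,y-x_*)>0$ and $X=x_*$ otherwise, we get
$$\frac{t\|y-x_*\|}{\sqrt{2\pi}}\le\frac{f(y)-f_*}2+\beta(t).\tag{3}$$
Optimizing in $t$, we see that $msc(R)$ implies $\|y-x_*\|^2\le2\pi R(f(y)-f_*)$. Conversely, the inequality $\|y-x_*\|^2\le2R(f(y)-f_*)$ on $\mathcal M$ implies $msc(nR)$. Thus for $f(x)=-(p,x)$, $\|p\|=1$, we have $msc(R)\Rightarrow sc(p,\pi R)$ and $sc(p,R)\Rightarrow msc(nR)$.

In Section 2 we construct a method which converges linearly under $msc(R)$. Each iteration uses one supporting element and at most one gradient, and the only parameters are $L$ and $D$. Our main result is the following.

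**Theorem 1.4.** *Let $\sigma>0$ and let $c$ be distributed as $\sigma\xi$. Apply the method of Section 2 to the function $f_c(x)=f(x)-(c,x)$ on $\mathcal M$. For $0<\varepsilon\le LD^2$ let $N(\varepsilon)$ be the number of iterations until it outputs an $\varepsilon$-solution for $f_c$. Then:*

(1) $\displaystyle\mathbb E\,N(\varepsilon)\le C\Big(1+\frac{Lw}\sigma\Big)\ln\frac{2LD(D+w)}\varepsilon.$

(2) *The method converges linearly for almost every $c$. More precisely, let $\alpha\in(0,1)$ and $\Lambda=1+Lw/(\alpha\sigma)$. With probability at least $1-\alpha$ we have $N(\varepsilon)\le C\Lambda\ln(2\Lambda LD^2/\varepsilon)$ for all these $\varepsilon$.*

This is a smoothed estimate in the sense of [22]. It requires no regularity of the set and no strong convexity of the function. The width $w$ can be bounded, or grow very slowly, as $n\to\infty$, see Section 4. The minimizer $x_c$ of $f_c$ satisfies $f(x_c)-f_*\le(c,x_c-x_*)$, so the perturbation costs at most $\sigma w$ in the mean value of $f$.

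We count only supporting elements and gradients. As in the method of centers of gravity, each iteration also computes integrals. We assume that they are exact and do not estimate their arithmetic cost. All bounds on numbers of iterations are measurable functions of the data and hold for every choice of supporting elements.

The closest smoothed results known to us are [24] and [6]. In [24] the points generating a polytope are perturbed, and the constant in a sublinear estimate for the conditional gradient method is bounded. In [6] logarithmic bounds are obtained under Wishart perturbations of a convex objective. We know of no earlier dimension-free logarithmic bound on the number of supporting elements for general convex compact sets.

Our method combines several known ideas: central cuts [15], annealing [12], the forward-backward envelope [19] and the null steps of bundle methods. Quantities like $\beta$ govern the risk of constrained least squares estimators [5]. We also use four classical facts.

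**Proposition 1.5.**

(1) ([21]) *Marginals of log-concave functions are log-concave.*

(2) (Grünbaum's inequality, see [16]) *A real random variable with a log-concave density is at least its mean with probability at least $1/e$.*

(3) ([10]) *Let $T$ be a positive linear contraction of $L^1$ on a probability space, with $T1=1$. Then $\mathbb P\big(\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}T^ig>\lambda\big)\le\mathbb E\max\{g,0\}/\lambda$ for all $g\in L^1$, $\lambda>0$.*

(4) ([17, 23]) *Let $\varphi_\sigma$ be the density of $\sigma\xi$. For every convex compact set $\mathcal K$ we have $\int\max_{b\in\mathcal K}\varphi_\sigma(y+b)\,dy\le e^{w(\mathcal K)/\sigma}$.*

## 2. The mean supporting condition and the linear convergence

We first show that the condition is typical.

**Theorem 2.1.** *Let $c$ be distributed as $\sigma\xi$ and let $\beta_c$ be the function $\beta$ for $f_c$. Then $\mathbb E\beta_c(t)\le wt^2/(2\sigma)$ for all $t>0$. For every $R>0$ the condition $msc(R)$ fails for $f_c$ with probability at most $8w/(\sigma R)$.*

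**Proof.** After a translation we may assume that $0\in\mathcal M$. Put $h(c)=s(c,\mathcal M)\ge0$ and $\psi(c)=\max_{x\in\mathcal M}[(c,x)-f(x)]$. Then $\mathbb Eh(c)=\sigma w$,
$$\psi(a+b)\le\psi(a)+h(b),\qquad\beta_c(t)=\mathbb E_\xi\psi(c+t\xi)-\psi(c),$$
where $\xi$ is independent of $c$. Hence
$$\mathbb E\beta_c(t)=\mathbb E\psi\big(\sqrt{\sigma^2+t^2}\,\xi\big)-\mathbb E\psi(\sigma\xi)\le\big(\sqrt{\sigma^2+t^2}-\sigma\big)w\le\frac{wt^2}{2\sigma}.$$

The Ornstein–Uhlenbeck semigroup $T_ug(c)=\mathbb E_\xi\,g(e^{-u}c+\sigma\sqrt{1-e^{-2u}}\,\xi)$ preserves the law of $c$. So $g_u=(T_u\psi-\psi)/u$ has mean zero. By Jensen's inequality,
$$T_u\psi(c)\ge\psi(e^{-u}c)\ge\psi(c)-uh(c).$$
Thus $g_u\ge-h$ and $\mathbb E\max\{g_u,0\}\le\sigma w$. Moreover, $g_{ku}=\frac1k\sum_{i=0}^{k-1}T_u^ig_u$. Apply Proposition 1.5(3) with $u=2^{-j}$ and let $j\to\infty$. Since $g_u(c)$ is continuous in $u>0$, the function $G=\sup_{u>0}g_u$ satisfies $\mathbb P(G>\lambda)\le\sigma w/\lambda$.

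We may assume that $R\ge8w/\sigma$. Outside an event of probability at most $8w/(\sigma R)$, both $G(c)$ and $h(c)$ are at most $R\sigma^2/4$. Fix such a vector $c$. If $t^2\le\sigma^2/2$, define $u$ by $\sigma^2(1-e^{-2u})=t^2$. Then $u\le t^2/\sigma^2$ and
$$\beta_c(t)\le T_u\psi(c)-\psi(c)+uh(c)\le uR\sigma^2/2\le Rt^2/2.$$
If $t^2>\sigma^2/2$, then $\beta_c(t)\le tw\le\sqrt2\,t^2w/\sigma\le Rt^2/2$. $\square$

Division of $f$ by $2L$ replaces $\beta(t)$ by $\beta(2Lt)/(2L)$. The method starts with this division, so until the end of the proof of Theorem 2.5 we assume that $L=1/2$.

Let $\mathcal K\subset\mathcal M$ be a polytope, $z\in\mathbb R^n$ and $\tau>0$. Let $q$ be a random vector with the log-concave density proportional to $e^{-H(q)/\tau}$, where
$$H(q)=s(q,\mathcal K)-(q,z)+\tfrac12\|q\|^2.$$
Define
$$p=\mathbb Eq,\qquad y=z-p,\qquad\delta=\mathbb E\,s(q,\mathcal K-y).\tag{4}$$
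The minimizer of $H$ is $z-P_{\mathcal K}z$, so $y$ is a smoothed projection of $z$ onto $\mathcal K$. The density is Gaussian in the directions orthogonal to $\mathcal K-\mathcal K$. Therefore the integrals in (4) reduce to dimension $\dim\mathcal K$.

**The method.** Take any $a\in\mathcal M$ and put $x=\mathcal M(-f'(a))$, $\mathcal K=\{x\}$, $\tau=D^2$. In each iteration compute (4) for $z=x-f'(x)$, find $v=\mathcal M(p)$, and make one of the following steps.

- **(a)** If $(p,v-y)>6\delta+\tau$, keep $x$ and $\tau$.
- **(b)** Otherwise, if $\|y-x\|^2>\tau$, replace $x$ by $y$.
- **(c)** Otherwise output $y$, replace $x$ by $y$ and replace $\tau$ by $\tau/2$.

In all three cases replace $\mathcal K$ by $\operatorname{co}(\mathcal K\cup\{v\})$.

The iterations that start with $\tau=\tau_j=2^{-j}D^2$ form *stage* $j$. We denote the output of this stage by $y_j$.

For the analysis put
$$\theta_\tau(\mathcal K,x,a)=\ln\mathbb E\exp\big(-s(a+\sqrt\tau\,\xi,\mathcal K-x)/\tau\big).$$
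If $x+a=z$, then
$$\theta_\tau(\mathcal K,x,a)=-\frac{\|a\|^2}{2\tau}+\ln\Big[(2\pi\tau)^{-n/2}\int e^{-H(q)/\tau}\,dq\Big].\tag{5}$$

**Lemma 2.2.** *In the notation (4) we have $y=\mathbb E\,\mathcal K(q)\in\mathcal K$ and*
$$\delta=\mathbb E(\mathcal K(q)-y,\,q-p)=n\tau-\mathbb E\|q-p\|^2.\tag{6}$$
*Moreover, $\theta_{\tau'}(\mathcal K,y,a)\le\theta_\tau(\mathcal K,y,p)$ for all $a\in\mathbb R^n$ and $0<\tau'\le\tau$.*

**Proof.** The function $H$ is locally Lipschitz, and $H'(q)=\mathcal K(q)-z+q$ almost everywhere. Integration by parts gives $\mathbb EH'(q)=0$ and $\mathbb E(H'(q),q-p)=n\tau$. Together with $s(q,\mathcal K-y)=(\mathcal K(q)-y,q)$, these equalities give the formula for $y$ and (6).

The function $a\mapsto\theta_\tau(\mathcal K,y,a)$ is concave by Proposition 1.5(1). By (5), its gradient at $a=p$ is $(\mathbb Eq-p)/\tau=0$. So $p$ is a maximizer. Finally,
$$\sup_a\theta_\tau(\mathcal K,y,a)=\sup_b\ln\mathbb E\exp\big(-s(b+\xi,\mathcal K-y)/\sqrt\tau\big).$$
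For fixed $y\in\mathcal K$ this quantity is nondecreasing in $\tau$, because $s(\cdot,\mathcal K-y)\ge0$. $\square$

By (6), the number $\delta/\tau$ lies in $[0,n]$. It plays the role of the dimension. The next lemma is the key step: it bounds this number in terms of $\beta$ for all polytopes $\mathcal K\subset\mathcal M$ at once.

**Lemma 2.3.** *In the notation (4), for every $\lambda\ge1/2$,*
$$\lambda\delta/2\le f(y)-f_*+\beta(\lambda\sqrt\tau).\tag{7}$$

**Proof.** Take $\xi$ independent of $q$ and put $\eta=\sqrt\tau\,\xi$, $u=q+\eta$, $X=\mathbb E[\mathcal K(q)\mid u]$. Then $X\in\mathcal M$ and $\mathbb EX=y$.

Given $u$, the density of $q$ is proportional to $\exp(-[H(q)+\frac12\|u-q\|^2]/\tau)$. Integration by parts gives $\mathbb E[H'(q)-\eta\mid u]=0$. Since $z=y+p$, this means that
$$X-y=\mathbb E[\eta-(q-p)\mid u]=\mathbb E[2\eta-(u-p)\mid u].$$
Put $S=\mathbb E\|X-y\|^2$. Both $X$ and $u-p$ are functions of $u$, so
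$$S=2\,\mathbb E(X-y,\eta)-\mathbb E(\mathcal K(q)-y,\,u-p)=2\,\mathbb E(X,\eta)-\delta.$$
The last equality follows from (6) and the independence of $\eta$ and $q$. Also $\mathbb Ef(X)\le f(y)+S/4$, because $\mathbb EX=y$ and $L=1/2$. Now (2) with $t=\lambda\sqrt\tau$ gives
$$\lambda(\delta+S)/2\le f(y)-f_*+S/4+\beta(\lambda\sqrt\tau),$$
and (7) follows. $\square$

We measure the progress of the method by the potential
$$V(\mathcal K,x,\tau)=\frac{f(x)-f_*}\tau+\theta_\tau(\mathcal K,x,-f'(x)).$$
It does not increase when $\mathcal K$ is enlarged. Let $p,y$ be given by (4) for $z=x-f'(x)$. Then $p=x-y-f'(x)$, and therefore
$$Q:=f(x)-\tfrac12\|f'(x)\|^2+\tfrac12\|p\|^2=f(x)+(f'(x),y-x)+\tfrac12\|y-x\|^2\ge f(y)+\tfrac14\|y-x\|^2.$$
Applying (5) to the decompositions $z=x-f'(x)$ and $z=y+p$, we obtain
$$V(\mathcal K,x,\tau)=\frac{Q-f_*}\tau+\theta_\tau(\mathcal K,y,p)\ge\frac{f(y)-f_*}\tau+\frac{\|y-x\|^2}{4\tau}+\theta_\tau(\mathcal K,y,p).\tag{8}$$

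**Lemma 2.4.** *Put $b_j=\beta(24\sqrt{\tau_j})$. For every polytope $\mathcal K\subset\mathcal M$, every $x\in\mathcal M$ and every $m\ge0$,*
$$V(\mathcal K,x,\tau_m)\ge-\frac14-\frac1{12}\sum_{j=0}^m\frac{b_j}{\tau_j}.$$

**Proof.** First let $\tau=\tau_0=D^2$. For $u\in\mathcal M$, convexity and smoothness of $f$ give $(f'(x_*),y-u)\le f(y)-f(u)+D^2/4$. By Lemma 2.2 and Jensen's inequality,
$$\begin{aligned}\tau\theta_\tau(\mathcal K,y,p)&\ge\tau\theta_\tau(\mathcal K,y,-f'(x_*))\ge-\mathbb E\max_{u\in\mathcal M}(\sqrt\tau\,\xi-f'(x_*),\,u-y)\\&\ge-(f(y)-f_*)-D^2/4-\beta(\sqrt\tau).\end{aligned}$$
Hence (8) gives $V(\mathcal K,x,\tau_0)\ge-1/4-\beta(\sqrt{\tau_0})/\tau_0$.

Now fix $\mathcal K,x$ and let $\tau$ vary. By (6),
$$\mathbb EH(q)=\delta-\|p\|^2+\tfrac12\big(\|p\|^2+n\tau-\delta\big).$$
Differentiating (5) and using (7) with $\lambda=1$, we get
$$\tau^2\frac{\partial V}{\partial\tau}=f_*-f(x)+\tfrac12\|f'(x)\|^2-\frac{n\tau}2+\mathbb EH(q)=\frac\delta2-(Q-f_*)\le\beta(\sqrt\tau).$$
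Integration over $[\tau_{j+1},\tau_j]$ yields $V(\mathcal K,x,\tau_{j+1})\ge V(\mathcal K,x,\tau_j)-\beta(\sqrt{\tau_j})/\tau_j$. It remains to sum over $j<m$ and use $\beta(\sqrt{\tau_j})\le b_j/24$. $\square$

**Theorem 2.5.** *Let $L=1/2$. Every stage of the method is finite. If $N_m$ is the total number of iterations in stages $0,\dots,m$, then*
$$f(y_m)-f_*\le2b_m+4\tau_m,\qquad N_m\le\sum_{j=0}^m\Big(33+17\frac{b_j}{\tau_j}\Big).\tag{9}$$

**Proof.** We estimate the change of $V$ in each step.

*Step (a).* Let $\mathcal K'=\operatorname{co}(\mathcal K\cup\{v\})$. By (5), the potential changes by $\ln\mathbb Ee^{-\Delta(q)/\tau}$, where
$$\Delta(q)=s(q,\mathcal K')-s(q,\mathcal K)=\max\{0,\,(q,v-y)-s(q,\mathcal K-y)\}.$$
By Proposition 1.5(1),(2), we have $(q,v-y)\ge(p,v-y)>6\delta+\tau$ with probability at least $1/e$. By Markov's inequality, $s(q,\mathcal K-y)>6\delta$ with probability at most $1/6$. So $\Delta(q)\ge\tau$ with probability at least $1/e-1/6>1/5$. The change of $V$ is at most $\ln(1-(1-e^{-1})/5)<-1/8$.

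*Step (b).* By Lemma 2.2 and (8),
$$V(\mathcal K,y,\tau)\le\frac{f(y)-f_*}\tau+\theta_\tau(\mathcal K,y,p)\le V(\mathcal K,x,\tau)-\frac14.$$

*Step (c).* Put $\Gamma=f(y)-f_*$ and $b=\beta(24\sqrt\tau)$. In the same way,
$$V(\mathcal K,y,\tau/2)\le\frac{2\Gamma}\tau+\theta_\tau(\mathcal K,y,p)\le V(\mathcal K,x,\tau)+\frac\Gamma\tau.$$
In this step $\|y-x\|^2\le\tau$ and $(p,x_*-y)\le(p,v-y)\le6\delta+\tau$. Since $f'(x)=x-y-p$, we have
$$\Gamma\le(f'(x),y-x_*)+\tfrac14\|y-x\|^2\le6\delta+\tfrac54\tau+\sqrt\tau\,\|y-x_*\|.$$
By (7) with $\lambda=24$ we have $6\delta\le(\Gamma+b)/2$. By (3) with $t=24\sqrt\tau$ we have $\sqrt\tau\,\|y-x_*\|\le(\Gamma+b)/8$. Thus $\Gamma\le\frac58(\Gamma+b)+\frac54\tau$, which implies $\Gamma\le2b+4\tau$. This is the first inequality in (9).

The initial point satisfies
$$f(x)\le f(a)+(f'(a),x_*-a)+D^2/4\le f_*+D^2/4,$$
and $\theta_\tau(\{x\},x,\cdot)=0$. So initially $V\le1/4$. Consider any state in stage $m$, reached after $k$ steps of types (a) and (b) in total. The above estimates and Lemma 2.4 give
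$$-\frac14-\frac1{12}\sum_{j\le m}\frac{b_j}{\tau_j}\le V\le\frac14-\frac k8+\sum_{j<m}\Big(\frac{2b_j}{\tau_j}+4\Big).$$
Hence $k\le4+32m+17\sum_{j\le m}b_j/\tau_j$, and the stage is finite. Adding the $m+1$ steps of type (c) finishes the proof. $\square$

We return to an arbitrary $L$. Under $msc(R)$ the normalized function has $b_j\le576LR\,\tau_j$, and we get the following statement.

**Corollary 2.6.** *If $msc(R)$ holds for problem (1), then*
$$N_m\le10^4(1+LR)(m+1),\qquad f(y_m)-f_*\le2304\,(1+LR)\,LD^2\,2^{-m}.$$

The nearest point problem always satisfies $msc(n)$. So the method also recovers the worst-case order $n\ln(1/\varepsilon)$ for every point $z$.

**Proof of Theorem 1.4.** Item (2) follows from Theorem 2.1 and Corollary 2.6 with $R=8w/(\alpha\sigma)$.

For item (1) apply Theorem 2.5 to $f_c/(2L)$. By Theorem 2.1, $\mathbb Eb_j\le576\,(Lw/\sigma)\tau_j$, so $\mathbb EN_m\le10^4(1+Lw/\sigma)(m+1)$. For every $c$ we also have $b_m\le24w\sqrt{\tau_m}$, and hence
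$$f_c(y_m)-\min_{\mathcal M}f_c\le96\,LD(D+w)\,2^{-m/2}.$$
It remains to take $m=\lceil2\log_2(96LD(D+w)/\varepsilon)\rceil$. $\square$

## 3. The nearest points

In this section $f(x)=\frac12\|x-z\|^2$, so $L=1$, and the perturbation means that $z=\bar z+\sigma\xi$.

A *hull method* knows $z$ and $D$, chooses vectors $p$ adaptively and possibly at random, and receives $\mathcal M(p)$. It outputs a convex combination of the received points and of a given initial point. It has no other access to $\mathcal M$. The method of Section 2 is of this kind.

**Theorem 3.1.** *Let $m,J\ge2$ be integers, $\sigma=1$ and $\varepsilon=(10mJ)^{-3J}$. For every hull method there exist a point $\bar z$, a polytope $\mathcal M\subset\mathbb R^{m+1}$ and a choice of its supporting elements with the following properties. The width $w$ and the diameter of $\mathcal M$ are at most $D=80m\ln m$. With probability at least $0.9$ the method, started at $0\in\mathcal M$, needs at least $mJ$ supporting elements to find an $\varepsilon$-solution.*

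For these data Theorem 1.4 gives $\mathbb EN(\varepsilon)\le CmJ\ln^2(mJ)$. So, up to logarithmic factors, the product of $w/\sigma$ and $\ln(1/\varepsilon)$ cannot be improved for hull methods. The proof uses chains that can be discovered only link by link, an idea that goes back to [18].

**Proof.** Put $\kappa=(10mJ)^{-3}$, $\rho=4\sqrt{\ln m}$, $A=4m\rho$ and $r_j=2-j/J$. Let $e_0,\dots,e_m$ be the standard basis. For $1\le i\le m$ and $1\le j\le J$ take independent variables $\Delta_{ij}$, uniform on $[\kappa^j,2\kappa^j]$, and put $d_{ij}=\Delta_{i1}+\dots+\Delta_{ij}\le3\kappa$. Define
$$v_{ij}=Ar_j(e_i+d_{ij}e_0),\qquad\mathcal M=\operatorname{co}\big(\{0\}\cup\{v_{ij}\}_{i,j}\big),\qquad\bar z=2\rho(e_0+\dots+e_m).$$
The diameter is at most $5A\le D$, and $w\le2A(\sqrt{2\ln2m}+3\kappa)\le D$. As $\mathcal M(p)$ we return $0$ if it is a maximizer. Otherwise we return the maximizer $v_{ij}$ with the least $j$, and then the least $i$.

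Suppose that $\mathcal M(p)=v_{il}$ and $1\le j<l$. Put $a=p_i+p_0d_{ij}$ and $b=p_0(d_{il}-d_{ij})$. Then $a+b>0$ and $r_l(a+b)>r_ja$, so $2b>(a+b)/J>0$. Hence $p_0>0$ and $|a|<2Jb$, which gives
$$|p_i/p_0+d_{ij}|<5J\kappa^{j+1}.\tag{10}$$

Fix $i,j$ and run the method also with the points $v_{il}$, $l\ge j$, deleted. The queries of this run are independent of $\Delta_{ij}$. So each of them satisfies (10) with probability at most $10J\kappa$. The two runs make the same queries up to and including the first one whose true answer is a deleted point.

Summing over $i,j$ and over the first $mJ-1$ queries, we obtain the following. Outside an event of probability at most $10m^2J^3\kappa<0.01$, no point $v_{il}$ is returned before all the points $v_{ij}$, $j<l$. In that case, for some $i$, the point $v_{iJ}$ is not among the first $mJ-1$ answers.

With probability at least $1-2(m+1)m^{-8}>0.97$, all coordinates of $z$ lie in $[\rho,3\rho]$. Assume this and put $\nu=e_0-\sum_id_{iJ}e_i$. Then $(\nu,v_{iJ})=0$ and $(\nu,v_{ij})\le-\kappa^JAr_j$ for $j<J$. The number $\mu=(z,\nu)/\|\nu\|^2$ lies in $[\rho/2,3\rho]$. The point $z-\mu\nu$ is orthogonal to $\nu$, and its coordinates with indices $1,\dots,m$ lie in $[\rho,4\rho]$. So it belongs to $\operatorname{co}\{0,v_{1J},\dots,v_{mJ}\}$ and equals $x_*$.

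If $x$ is a convex combination of generating points other than $v_{iJ}$, then $-(\nu,x)\ge\kappa^Jx_i\ge0$. Considering the cases $x_i\ge\rho/2$ and $x_i<\rho/2$, we get
$$f(x)-f_*=-\mu(\nu,x)+\tfrac12\|x-x_*\|^2\ge\min\{\rho^2\kappa^J/4,\ \rho^2/8\}>\varepsilon.$$
Thus $mJ-1$ queries are insufficient with probability greater than $0.9$. By Fubini's theorem the same holds for some fixed values of the $\Delta_{ij}$. $\square$

Now we show that a dimension-free logarithmic estimate also holds for a classical algorithm which computes no integrals. The *fully corrective method* [9] starts from any $v_0\in\mathcal M$ and for $k\ge1$ computes
$$x_k=P_{\operatorname{co}\{v_0,\dots,v_{k-1}\}}z,\qquad p_k=z-x_k,\qquad v_k=\mathcal M(p_k).$$
The gap $g_k=(p_k,v_k-x_k)$ bounds $f(x_k)-f_*$ from above.

**Theorem 3.2.** *Let $z=\bar z+\sigma\xi$ and $0<\varepsilon\le D^2$. For every convex compact set $\mathcal M$, the expected number of indices $k$ with $g_k>\varepsilon$ is at most $Ce^{Cw/\sigma}\ln(2D^2/\varepsilon)$.*

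We need a tail estimate. Write $P=P_{\mathcal M}$, and for $\zeta\in\mathbb R^n$ put
$$F_\zeta(x)=\tfrac12\|x-\zeta\|^2-\tfrac12\varrho_{\mathcal M}^2(\zeta),\qquad\mathcal A(\zeta)=\{x\in\mathcal M:F_\zeta(x)<1/4\}.$$

**Lemma 3.3.** *Let $\chi_\sigma(\zeta)=\max_{b\in\mathcal M-\mathcal M}\varphi_\sigma(\zeta+b-\bar z)$. For all $\sigma>0$, $u\ge0$ and $\lambda\ge1$,*
$$\int_{\{w(\mathcal A(\zeta))\ge u\}}\chi_\sigma(\zeta)\,d\zeta\le\lambda^{-2u^2}e^{(1+\lambda)w/\sigma}.$$

**Proof.** For $u=0$ apply Proposition 1.5(4). Let $u>0$ and $t=1/(2u)$. The function $\psi(\zeta)=\max_{x\in\mathcal M}[(\zeta,x)-\frac12\|x\|^2]$ has gradient $P$. Almost everywhere $P'$ is symmetric with eigenvalues in $[0,1]$.

Let $\eta=t\sqrt\vartheta\,\xi$, where $\vartheta$ is uniform on $[0,1]$ and independent of $\xi$. If $w(\mathcal A(\zeta))\ge u$, then the heat equation gives
$$\frac{t^2}2\,\mathbb E\operatorname{tr}P'(\zeta+\eta)=\mathbb E\psi(\zeta+t\xi)-\psi(\zeta)=\mathbb E\max_{x\in\mathcal M}[t(\xi,x)-F_\zeta(x)]\ge tu-\frac14=\frac14.$$
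We have $\lambda^\mu\le1+(\lambda-1)\mu$ for $\mu\in[0,1]$. Together with Jensen's inequality, this yields
$$\lambda^{2u^2}\le\mathbb E\det\big(I+(\lambda-1)P'(\zeta+\eta)\big).$$
For fixed $\eta$ the map $\zeta\mapsto y=\zeta+(\lambda-1)P(\zeta+\eta)$ is Lipschitz and injective. Changing variables and using Proposition 1.5(4), we get
$$\int\chi_\sigma(\zeta)\det\big(I+(\lambda-1)P'(\zeta+\eta)\big)\,d\zeta\le\int\max_{b\in\mathcal M-\lambda\mathcal M}\varphi_\sigma(y+b-\bar z)\,dy\le e^{(1+\lambda)w/\sigma}.$$
Averaging over $\eta$ proves the lemma. $\square$

**Proof of Theorem 3.2.** We have $f(v_k)=f(x_k)-g_k+\frac12\|v_k-x_k\|^2$. For $k\ge2$ this gives $f(x_k)\le f(v_1)\le f_*+D^2/2$, and then $g_k\le D^2$. So it suffices to show, for each $\Gamma>0$, that the number $N(z)$ of indices with $\Gamma<g_k\le2\Gamma$ has mean at most $Ce^{Cw/\sigma}$. After a homothety we may assume that $\Gamma=1$. Below we consider only these indices. Put $\gamma=1/300$.

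*Step 1. A family of densities.* Let $\mathcal A^+(\zeta)$ be the set of all $u\in\mathcal M$ such that $\gamma u+(1-\gamma)u'\in\mathcal A(\zeta)$ for some $u'\in\mathcal M$. It is nonempty and relatively open in $\mathcal M$.

Go through a fixed dense sequence in $\mathcal M$. Select each point that lies in $\mathcal A^+(\zeta)$ and is farther than $\gamma^{-2}$ from all points selected before. This gives a finite $\gamma^{-2}$-net $\mathcal N(\zeta)$ of $\mathcal A^+(\zeta)$ which depends measurably on $\zeta$. For integers $m\ge1$ put $t_m=\gamma/(4m)$ and
$$\pi_m(z,\zeta)=\frac1{\#\mathcal N(\zeta)}\sum_{u\in\mathcal N(\zeta)}\varphi_{t_m}(\zeta-z+u-P\zeta),\qquad\mathcal U_m=\{\zeta:w(\mathcal A(\zeta))\ge\gamma(m-1)\}.$$
We shall prove that for every $z$, with $C_1=16\gamma^{-6}$,
$$N(z)\le2\sum_{m\ge1}e^{C_1m^2}\int_{\mathcal U_m}\pi_m(z,\zeta)\,d\zeta.\tag{11}$$

*Step 2. Separated caps.* We use shrunken caps, in the spirit of [4]. For each $k$ put
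$$h_k(x)=(p_k,v_k-x),\qquad\mathcal C_k=\{x\in\mathcal M:h_k(x)\le2\},\qquad\mathcal C_k(a)=\mathcal C_k\cap\mathcal B_1(a).$$
Then $h_k\ge0$ on $\mathcal M$ and $v_k,x_k\in\mathcal C_k$. Let $m_k$ be the least positive integer such that $w(\mathcal C_k(a))\le m_k$ for all $a\in\mathcal C_k$. Choose $a_k\in\mathcal C_k$ with $w(\mathcal C_k(a_k))\ge m_k-1$ and put
$$\mathcal E_k=(1-3\gamma)v_k+\gamma x_k+\gamma a_k+\gamma\,\mathcal C_k.$$
On $\mathcal E_k$ we have $h_k\le6\gamma$. Among the subsets of $\mathcal E_k$ with pairwise distances at least $1$, let $\mathcal P_k$ be one of the largest cardinality.

Let $j<k$. Then $h_k(v_j)\ge g_k>1$ by the definition of $x_k$. Also
$$\|p_k-p_j\|^2=(p_k,x_j-x_k)+(p_j,x_k-x_j)\le g_k+g_j\le4.$$
For $a\in\mathcal E_j$ and $a'\in\mathcal E_k$,
$$(p_k-p_j,a'-a)=h_k(a)-h_k(a')+h_j(a')-h_j(a)\ge1-15\gamma.$$
So the distance between $\mathcal E_j$ and $\mathcal E_k$ is at least $0.475$.

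*Step 3. Perturbed points.* Fix $k$ and $a\in\mathcal P_k$, and write $m=m_k$. Call $\eta$ *good* if $|(\eta,u-a)|\le\gamma$ for all $u\in\mathcal C_k(a)$. By Markov's inequality, $t_m\xi$ is good with probability at least $1-2mt_m/\gamma=1/2$. Let $\mathcal Z(k,a)$ be the set of points $\zeta=p_k+a+\eta$ with good $\eta$. For such $\zeta$ and $u\in\mathcal C_k(a)$,
$$F_\zeta(u)-F_\zeta(a)-h_k(u)-\tfrac12\|u-a\|^2=-h_k(a)-(\eta,u-a)\in[-7\gamma,\gamma].\tag{12}$$

If $u\in\mathcal C_k(a)$ has $h_k(u)=2$ or $\|u-a\|=1$, then (12) gives $F_\zeta(u)>F_\zeta(a)+1/4$. Since $F_\zeta$ is convex and nonnegative on $\mathcal M$, it follows that $\mathcal A(\zeta)\subset\mathcal C_k(a)$. Taking $u=P\zeta$ in (12), we get
$$F_\zeta(a)\le7\gamma,\qquad\|P\zeta-a\|\le\sqrt{14\gamma}<0.22.$$
By Step 2, the sets $\mathcal Z(k,a)$ for different pairs $(k,a)$ are therefore disjoint.

The set $a+\gamma(\mathcal C_k(a_k)-a_k)$ lies in $\mathcal M\cap\mathcal B_\gamma(a)$, and $h_k\le6\gamma$ on it. By (12) it is contained in $\mathcal A(\zeta)$. Hence $\mathcal Z(k,a)\subset\mathcal U_m$. In particular $a\in\mathcal A(\zeta)$, so $x_k\in\mathcal A^+(\zeta)$.

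*Step 4. Proof of (11).* Let $\zeta\in\mathcal Z(k,a)$. Every $u\in\mathcal A^+(\zeta)$ has $h_k(u)\le2/\gamma$, and so $v_k+\gamma(u-v_k)\in\mathcal C_k$. Thus a homothety with ratio $\gamma^2$ maps $\mathcal A^+(\zeta)$ into $\mathcal E_k$. This shows that $\#\mathcal N(\zeta)\le\#\mathcal P_k$.

Take $u\in\mathcal N(\zeta)$ with $\|u-x_k\|\le\gamma^{-2}$. The point $a+\gamma^2(u-x_k)$ is a convex combination of points of $\mathcal M$, and $h_k\le8\gamma$ at it. So it lies in $\mathcal C_k(a)$, whence $|(\eta,u-x_k)|\le1/\gamma$. Next,
$$\zeta-z+u-P\zeta=\eta+r,\qquad r=(u-x_k)+(a-P\zeta),$$
and
$$\|\eta+r\|^2-\|\eta\|^2\le2(\gamma^{-1}+\gamma)+(\gamma^{-2}+1)^2\le2\gamma^{-4}.$$
Therefore $\pi_m(z,\zeta)\ge e^{-C_1m^2}\varphi_{t_m}(\eta)/\#\mathcal P_k$, and
$$2e^{C_1m^2}\int_{\mathcal Z(k,a)}\pi_m(z,\zeta)\,d\zeta\ge\frac1{\#\mathcal P_k}.$$
Summation over $a$ and $k$ gives (11).

*Step 5. Averaging.* Put $\sigma_m=\sqrt{\sigma^2+t_m^2}$. The convolution formula for Gaussian densities gives $\mathbb E\pi_m(z,\zeta)\le\chi_{\sigma_m}(\zeta)$. Define the absolute constant $\lambda$ by $2\gamma^2\ln\lambda=2C_1$. By (11) and Lemma 3.3,
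$$\mathbb EN(z)\le2e^{(1+\lambda)w/\sigma}\sum_{m\ge1}e^{C_1m^2-2C_1(m-1)^2}\le Ce^{Cw/\sigma}.\qquad\square$$

The constant obtained in this proof is very large. We do not know whether the dependence on $w/\sigma$ in Theorem 3.2 can be made polynomial. We also do not know whether the fully corrective method converges linearly for almost every $z$.

## 4. Some examples of sets

We compute the factor $1+Lw/\sigma$ of Theorem 1.4 for several sets that are not strongly convex.

**Example 4.1.** Let $\mathcal M$ be the convex hull of $k$ points of the unit ball. Then $w\le\sqrt{2\ln k}$, whatever the facial geometry of $\mathcal M$. For the standard simplex, which gives the worst-case bound $\min\{n,LD^2/\varepsilon\}$, the factor is at most $1+L\sqrt{2\ln n}/\sigma$.

**Example 4.2.** Let $\mathcal M$ be the unit ball of the nuclear norm in the space of $k\times k$ matrices, so that $n=k^2$. A supporting element is given by a leading pair of singular vectors. The width is the mean operator norm of a Gaussian matrix, so $w\le2\sqrt k$ and the factor is at most $1+2Ln^{1/4}/\sigma$.

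**Example 4.3.** Let $\mathcal R_T=\int_0^Te^{At}\mathcal U\,dt$ be the reachable set of the inclusion $\dot x\in Ax+\mathcal U$ from the origin, where $\mathcal U=\operatorname{co}\{\pm b\}$. Then
$$w(\mathcal R_T)=\sqrt{2/\pi}\int_0^T\|e^{At}b\|\,dt.$$
If $(Ax,x)\le0$ for all $x$, then $w(\mathcal R_T)\le T\|b\|$, and the factor is at most $1+LT\|b\|/\sigma$ for any number of state variables. This covers the Jordan block used in the numerical examples of [3], and its analogues of every size.
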